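\documentclass[10pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Contagion of cooperative and deviant behavior in trees of discussion threads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Rajtmajer, Griffin, Mikesell and Squicciarini, users play a prisoner's dilemma and shift their probability of cooperating toward that of more successful neighbors. Within one discussion thread (a clique), everyone converges to the most deviant user. We ask which behavior a finite group can carry from thread to thread. Our network is infinite, each user belongs to $m\ge2$ threads of $\ell\ge2$ users, the threads form no cycles, and everyone outside the group starts at a common norm. Let $k$ be the degree, $\Lambda$ the spectral radius, $q=(m-1)(\ell-1)$, and $\beta$ the marginal benefit-to-cost ratio. If $\beta>k/\Lambda$ at the norm, a suitable finite group makes every user more cooperative, and fully cooperative if mutual cooperation pays more than alternating exploitation. This threshold tends to $m$ as the threads grow. It is sharp to within a factor $1+1/q$, provided that $q\ge4$, imitation is slow, and either payoffs are additive or initial deviations are small. Under slow imitation, the influence of every finite deviant group decays exponentially with distance if $\beta\,(k-1-2\sqrt q)>k$ over the range of strategies present, while a large deviant group makes every user more deviant if $\beta\le1/(16\sqrt q)$ over that range.
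\end{abstract}

\section{Introduction}

Online forums are organized into threads. Participants in a thread observe one another, and a user who is active in several threads may take habits acquired in one into the others. For a moderator, it matters a great deal whether an abusive episode stays near its source or can reach the whole community.

Rajtmajer, Griffin, Mikesell and Squicciarini \cite{RGMS} model such influence by a prisoner's dilemma on a graph, in which each user gradually imitates her more successful neighbors. They build the graph of a forum by turning every thread into a clique. They show that on a single clique all users converge to the least cooperative strategy present, and they suggest that this result is informative about local behavior in clustered networks.

In this paper we ask what happens when the cliques are joined. \emph{Can a finite group convert an unbounded network of threads, and if so, to which behavior?} We study the network in which every user belongs to $m\ge2$ threads of $\ell\ge2$ users and the threads form no cycles. Put
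\begin{equation}\label{eq:params}
k=m(\ell-1),\qquad q=(m-1)(\ell-1),\qquad \Lambda=\ell-2+2\sqrt q .
\end{equation}
Here $k$ is the degree and $\Lambda$ is the spectral radius. All users outside the group start with the same strategy, which we call the norm. The answer depends on the ratio $\beta$ between the marginal benefit that cooperation gives a partner and its marginal cost.

Our main finding is that cooperation can take over, although it always loses in an isolated thread. If $\beta>k/\Lambda$ at the norm, a finite group with suitably graded strategies launches a front that reaches every user, at any imitation rate in $(0,1)$ (Theorem~\ref{thm:spread}). If instead $\beta<k/(\Lambda+2/\sqrt q)$, the influence of every finite cooperative group stays exponentially localized for all time (Theorem~\ref{thm:contain}). The latter result assumes $q\ge4$, slow imitation, and either additive payoffs or small deviations from the norm. Both bounds tend to $m$ as $\ell\to\infty$. For large threads, then, the relevant quantity is the number of threads per user rather than the number of contacts.

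Deviance is harder to spread than the single thread suggests. Under slow imitation, every finite deviant group stays localized if $\beta\,(k-1-2\sqrt q)>k$ over the range of strategies present (Theorem~\ref{thm:devcontain}). For any fixed additive prisoner's dilemma, this inequality holds once $k$ is large. Deviance does spread under slow imitation when $\beta\le1/(16\sqrt q)$ over that range (Theorem~\ref{thm:devspread}). We do not locate the transition between these last two regimes.

To our knowledge, contagion thresholds have not previously been obtained for this imitation rule. We first review related work and state the model. We then treat cooperation and deviance in turn, and finally evaluate our bounds for the payoff matrix fitted in \cite{RGMS}.

\section{Related Work}

The stability analysis in \cite{RGMS} concerns consensus states at which payoffs differ between users. Consensus with equal payoffs, which is the situation on every regular graph, is explicitly left aside there. Griffin et al.\ \cite{GRSB} extend the model to general matrix games, give sufficient conditions for consensus on finite graphs, and study trends in a modified model. Neither paper determines when a finite group converts an infinite network, and we do not use their convergence results.

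We take the notion of contagion from a finite group from Morris \cite{Morris}, who treats best responses in coordination games. Eshel, Samuelson and Shaked \cite{ESS} show that imitation can sustain altruists on a circle. The closest earlier work is that of Boyer and Jonard \cite{BJ}. They study when efficient behavior spreads by imitation from a finite seed through a regular network, and find that links between players at equal distance from the seed are critical in the prisoner's dilemma. Such links account for the term $\ell-2$ in $\Lambda$. The term $2\sqrt q$ comes from grading mixed strategies across several distances, and it permits contagion when no such links exist.

Pure-strategy rules give different answers. Under death-birth updating with weak selection, cooperation is favored on large $k$-regular graphs when the benefit-to-cost ratio exceeds $k$ \cite{OHLN,Chen}. Cooper, Dyer and Mohanaraj \cite{CDM} prove that random proportional imitation of pure strategies on a cycle leads to defection throughout their prisoner's dilemma region. In contrast, Theorem~\ref{thm:spread} with $m=\ell=2$ shows that cooperation can take over the infinite path in every additive prisoner's dilemma. The observation that continuous levels of cooperation can evolve in spatial populations, and that clustering helps, comes from simulations of a different rule \cite{KDK,IKD}.

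From a mathematical perspective, Elliott and Golub \cite{EG} characterize Pareto improvements in public goods games by the spectral radius of a matrix of marginal benefits. Our condition $\beta\Lambda/k>1$ is a dynamic counterpart of their static criterion. For spectra of infinite graphs we refer to \cite{MW}. Weighting the levels of a tree by powers of $\sqrt q$ is a familiar device, used for example for the contact process \cite{Pemantle}.

\section{Problem Statement}

Consider a community in which everyone cooperates with the same probability $s$. If all users have equally many neighbors, then all earn the same payoff and nobody changes. Now let finitely many users adopt different strategies. We wish to know whether their influence remains near them or extends to the whole community.

\begin{definition}
For $m,\ell\ge2$, the \emph{thread tree} $T_{m,\ell}$ is the connected graph in which every vertex lies in exactly $m$ cliques of size $\ell$, called threads, every edge lies in exactly one thread, and every cycle lies within a thread.
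\end{definition}

Fix a root. Every other vertex has one parent, $\ell-2$ neighbors at its own distance from the root, and $q$ children. Thus $k=\ell-1+q$, and $\Lambda\le k$. The case $\ell=2$ is the regular tree. The excluded case $m=1$ is the complete graph of \cite{RGMS}.

\begin{definition}
Let $s\ne s'$ lie in $[0,1]$, let $\mathcal I$ be the closed interval between them, and let $\sigma=|s'-s|$. A \emph{seed} of radius $r$ is an initial strategy vector that takes values in $\mathcal I$ and equals the \emph{norm} $s$ outside the ball of radius $r$ about the root. It is \emph{cooperative} if $s'>s$ and \emph{deviant} if $s'<s$. It is \emph{uniform} if it equals $s'$ on the whole ball.
\end{definition}

Members of the seed are not committed to their strategies. They follow the same rule as everyone else.

\section{Preliminaries}

As in \cite{RGMS}, the payoff matrix is
\[
\mathbf A=\begin{bmatrix}a&b\\c&d\end{bmatrix},\qquad c>a>d>0>b,
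\]
and $x_i\in[0,1]$ is the probability that user $i$ cooperates. Let $u(x,y)=(x,1-x)\mathbf A(y,1-y)^T$ and $P_i=\sum_{j\in N(i)}u(x_i,x_j)$, where $N(i)$ is the neighborhood of $i$. Write $p^+=\max(p,0)$ and $p^-=\max(-p,0)$. For an imitation rate $\epsilon\in(0,1)$, the update rule is
\begin{equation}\label{eq:rule}
x_i(t+1)=x_i(t)+\epsilon f_i,\qquad
f_i=\frac{\sum_{j\in N(i)}(P_j-P_i)^+(x_j-x_i)}{\sum_{j\in N(i)}(P_j-P_i)^+}.
\end{equation}
Here and below, such a fraction is zero when its denominator is zero. We say that $i$ \emph{imitates} a neighbor $j$ if $P_j>P_i$. Starting from a seed, all strategies remain in $\mathcal I$, and at each time only finitely many differ from $s$.

The marginal benefit and marginal cost of cooperation are
\[
B(x)=\partial_yu=(c-d)(1-x)+(a-b)x,\qquad
C(y)=-\partial_xu=(d-b)(1-y)+(c-a)y .
\]
Both are positive, and we define $\beta(x)=B(x)/C(x)$. Their slopes are $\delta$ and $-\delta$, where $\delta=a-b-c+d$. Hence $B(x)+C(x)$ is constant, $\beta$ is monotone, and on every closed interval $\mathcal J\subseteq[0,1]$,
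\begin{equation}\label{eq:range}
\min_{\mathcal J}\beta\le \frac{B(x)}{C(y)}\le\max_{\mathcal J}\beta\qquad(x,y\in\mathcal J).
\end{equation}
The game is \emph{additive} if $\delta=0$. In that case $\beta$ is a constant greater than $1$. In general, $\beta(x)>1$ says that the common payoff $u(x,x)$ has positive derivative at $x$. In particular, $\beta(1)>1$ is the customary condition $2a>b+c$.

On a $k$-regular graph, $P_i=k\,u(x_i,\bar x_i)$, where $\bar x_i$ is the mean strategy in $N(i)$. Changing one argument of $u$ at a time gives
\begin{equation}\label{eq:diff}
P_i-P_j=kB(x_i)(\bar x_i-\bar x_j)-kC(\bar x_j)(x_i-x_j).
\end{equation}

For a vertex $v$ of $T_{m,\ell}$, \emph{level $n$ of the branch at $v$} consists of the descendants of $v$ that lie $n$ generations below it. The automorphisms that move only proper descendants of $v$ act transitively on each level and commute with \eqref{eq:rule}. If strategies are initially constant on each level, it follows that strategies and payoffs are constant on each level forever. This applies to the branch at the root when the seed is spherically symmetric. For an \emph{arbitrary} seed of radius $r$, it applies to the branch at each vertex at distance $r$ from the root.

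On such a branch we index all quantities by level and put
\[
g_n=x_n-x_{n+1},\qquad H_n=P_n-P_{n+1},\qquad (Lg)_n=g_{n-1}+(\ell-2)g_n+qg_{n+1}.
\]
For $n\ge1$, Equations \eqref{eq:diff} and \eqref{eq:rule} become
\begin{align}
H_n&=B(x_n)(Lg)_n-kC(\bar x_{n+1})g_n,\label{eq:H}\\
f_n&=\frac{H_{n-1}^+g_{n-1}-qH_n^-g_n}{H_{n-1}^++qH_n^-}.\label{eq:f}
\end{align}

For a uniform deviant seed and $\epsilon\le1/2$, we have $x_0\le x_1\le x_2\le\cdots$ at all times. Indeed, if this holds at one iteration, then $x_n$ rises by at most $\epsilon(x_{n+1}-x_n)$, and $x_{n+1}$ falls by at most the same amount.

Throughout, we write $\omega=\sqrt q$.

\section{The Spread of Cooperation from a Finite Seed}

A user who is more cooperative than her child pays a higher cost. She can still earn more than her child if her neighbors are sufficiently more cooperative than the child's. We show that above the threshold this can be arranged at every level and at every time.

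\subsection{Conversion of the Whole Network}

\begin{theorem}\label{thm:spread}
Let $m,\ell\ge2$ and $0<\epsilon<1$. Suppose that $s<s'$, $\beta(s)>k/\Lambda$ and $\beta(s')>1$. Then there is a cooperative seed on $T_{m,\ell}$ from which every user's strategy is nondecreasing in time and converges to $s'$. In particular, if $2a>b+c$, one may take $s'=1$.
\end{theorem}

\begin{IEEEproof}
We write down a moving front and verify that it solves \eqref{eq:rule}.

\emph{Choice of the front.} Choose an integer $J\ge2$ so large that $\mu=\ell-2+2\omega\cos(\pi/J)$ satisfies $\mu\beta(s)>k$. Choose $\eta\in(0,\sigma)$ with $\mu\beta>k$ on $[s,s+\eta]$. Since $\beta$ is monotone and exceeds $1$ at both ends of $\mathcal I$, we may also choose $k'<k$ with $k'\beta>k$ on $\mathcal I$.

Let $\psi_n$ be proportional to $\omega^{-n}\sin(\pi n/J)$ for $0<n<J$ and zero for all other integers $n$, with $\sum_n\psi_n=\sigma$. Then $(L\psi)_n=\mu\psi_n$ on the support of $\psi$, and $(L\psi)_n\ge0$ elsewhere. Let $p^t_n=\binom tn\epsilon^n(1-\epsilon)^{t-n}$, extended by zero, and define
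\[
g^t=\psi*p^t,\qquad x^t_n=s+\sum_{j\ge n}g^t_j\quad(n\ge0).
\]
We give strategy $x_n^t$ to every user at distance $n$ from the root. This profile is nonincreasing in $n$, satisfies $x^t_0=x^t_1=s'$, and equals $s$ for $n\ge t+J$. Since $L$ commutes with convolution,
\begin{equation}\label{eq:cone}
(Lg^t)_n\ge\mu g^t_n\qquad\text{for all $n$ and $t$}.
\end{equation}

\emph{A better bound away from the leading edge.} We claim that there is $\alpha\in(\epsilon,1)$ such that, for all large $t$,
\begin{equation}\label{eq:bulk}
(Lg^t)_n\ge k'g^t_n\qquad\text{for all }n\le\alpha t.
\end{equation}
As $\psi$ is nonnegative and supported on positive integers, it suffices to prove this for $p^t$. The case $n<0$ is trivial. For $0\le n\le\alpha t$,
\[
\frac{(Lp^t)_n}{p^t_n}=\ell-2+q\theta+\frac\zeta\theta,\qquad
\theta=\frac{(t-n)\epsilon}{(n+1)(1-\epsilon)},\quad
\zeta=\frac{n(t-n)}{(n+1)(t-n+1)}.
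\]
If $\theta\ge2$, the ratio is at least $\ell-2+2q\ge k$. If $\theta<2$, then $t-n\ge(1-\alpha)t$ and $n+1>\epsilon(1-\alpha)t/2$, so $\zeta\to1$ uniformly over these $n$. Using $\zeta\le1$ and $\theta+1/\theta\ge2$, the ratio is at least
\[
\zeta\bigl(\ell+(q-1)\theta\bigr)\ge\zeta k\min(1,\theta).
\]
Finally, $\theta\ge\frac{(1-\alpha)t\epsilon}{(\alpha t+1)(1-\epsilon)}$. The limit of this bound as $t\to\infty$ exceeds $k'/k$ when $\alpha$ is close enough to $\epsilon$. This proves the claim.

\emph{Verification.} By the law of large numbers, for all large $t$ and all $n>\alpha t$,
\[
x^t_n-s\le\sigma\sum_{j\ge\alpha t-J}p^t_j\le\eta .
\]
Fix $t_0$ such that this bound and \eqref{eq:bulk} hold for all $t\ge t_0$, and consider the profile $x^t$ for such a $t$. In \eqref{eq:H}, use \eqref{eq:bulk} when $1\le n\le\alpha t$. When $n>\alpha t$, use \eqref{eq:cone}, noting that $x_n$ and $\bar x_{n+1}$ then lie in $[s,s+\eta]$. In both cases \eqref{eq:range} gives $H_n\ge0$, with strict inequality if $g_n>0$.

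Since $g_0=0$, Equation \eqref{eq:f} now gives $f_n=g_{n-1}$ for every $n\ge1$, and the root does not move. The new gaps are $(1-\epsilon)g^t_n+\epsilon g^t_{n-1}=g^{t+1}_n$. Thus $x^{t_0},x^{t_0+1},\ldots$ is a trajectory of \eqref{eq:rule}, and no strategy decreases along it. For fixed $n$, we have $x^t_n=s'-\sum_{j<n}g^t_j\to s'$.
\end{IEEEproof}

\begin{example}
On the cubic tree $T_{3,2}$, take $(a,b,c,d)=(6,-1,8,1)$, so that $\beta=7/2$. Let the root and its three neighbors cooperate fully, let the next six users cooperate with probability $1/2$, and let everyone else defect. Then $g_1=g_2=1/2$ and $Lg\ge g$. This inequality is preserved by convolution, and $\beta>k=3$. The verification above therefore applies from the first iteration, and these ten users convert the entire tree to full cooperation.
\end{example}

\begin{remark}
The construction also works on the lattice $\mathbb Z^D$, where $k=2D$, with levels given by the $\ell^1$ norm. Consider adjacent vertices at levels $n\ge1$ and $n+1$, with $j$ and $j'$ nonzero coordinates. Then $j\ge1$ and $j'\le\min(j+1,D)$. The sums of their neighbors' strategies differ by
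\[
jg_{n-1}+(j-j')g_n+(2D-j')g_{n+1}\ \ge\ g_{n-1}-g_n+Dg_{n+1}.
\]
With $\psi_n\propto D^{-n/2}\sin(\pi n/J)$, the right side is at least $(2\sqrt D\cos(\pi/J)-1)g_n$ at all times. If $\beta>2D/(2\sqrt D-1)$ on $\mathcal I$ and $J$ is large, users other than the root imitate only inward neighbors, and again $f_n=g_{n-1}$. The whole lattice then converges to $s'$. We do not claim that this bound is sharp.
\end{remark}

\subsection{Containment Below the Threshold}

In Theorem~\ref{thm:spread}, nobody ever becomes less cooperative. Spreading of this kind has a spectral obstruction on every infinite regular graph.

\begin{proposition}\label{prop:monotone}
Let $G$ be an infinite connected $k$-regular graph with adjacency operator $\mathcal A$. Suppose that $\beta<k/\|\mathcal A\|$ on $\mathcal I$. Starting from any seed, at every iteration at which not all strategies equal $s$, some user becomes strictly less cooperative.
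\end{proposition}

\begin{IEEEproof}
Let $y=x-s$, and let $\nabla y$ be its vector of differences along edges, which is finitely supported and nonzero. Since $\|\nabla y\|=\|(k-\mathcal A)^{1/2}y\|$, we have $\|\nabla\mathcal Ay\|\le\|\mathcal A\|\,\|\nabla y\|$. Let $W_i\ge0$ be the denominator in \eqref{eq:rule}. By \eqref{eq:diff}, the Cauchy--Schwarz inequality and \eqref{eq:range},
\[
\sum_iW_if_i=\sum_{\{i,j\}\in E(G)}(P_i-P_j)(y_i-y_j)
\le\Bigl(\|\mathcal A\|\max_{\mathcal I}B-k\min_{\mathcal I}C\Bigr)\|\nabla y\|^2<0 .
\]
Hence $f_i<0$ for some $i$.
\end{IEEEproof}

On $T_{m,\ell}$, the positive function $\varphi$ that equals $\omega^{-n}$ at distance $n$ from the root satisfies $\mathcal A\varphi\le\Lambda\varphi$. The Schur test gives $\|\mathcal A\|\le\Lambda$. For additive games, $k/\Lambda$ is therefore the exact threshold for conversion without backsliding.

It is harder to exclude fronts that advance while some users retreat. The normalization in \eqref{eq:rule} makes users move at full speed in response to arbitrarily small payoff differences. As a result, the natural quadratic energy has two source terms, which the following lemma controls. For sequences on $\mathbb Z$, we use the $\ell^2$ norm and the shift $(S\xi)_n=\xi_{n+1}$.

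\begin{lemma}\label{lem:key}
Let $\omega\ge2$ and $0<\nu<1-1/\omega$. For a finitely supported sequence $\xi\ge0$, put
\begin{equation}\label{eq:defs}
\gamma=(I-S/\omega)\xi,\qquad z=(I-\nu S^{-1})\gamma,\qquad h=-(I-\nu S)z .
\end{equation}
Then
\[
\omega\sum_n\gamma_{n-1}^-h_n^++\frac1\omega\sum_n\gamma_{n+1}^+h_n^-\le\vartheta\|z\|^2,
\qquad\text{where }\ \vartheta=\frac13+\frac1{\omega(1-\nu^2)}<1 .
\]
\end{lemma}

\begin{IEEEproof}
We use two elementary facts. First, $p_1^+p_2^+\le(p_1+p_2)^2/4$ for all real $p_1,p_2$. Second, if $U$ is an isometry, $0<\tau<1$ and $z=(I-\tau U)w$, then
\begin{equation}\label{eq:iso}
\|(1-\tau^2)w-z\|=\tau\|Uw-\tau w\|=\tau\|z\| .
\end{equation}

For the first sum, let $e=(I-\nu S^{-1})\xi$, so that $z=(I-S/\omega)e$. Since $\xi\ge0$, we have $-\omega\gamma_{n-1}=\xi_n-\omega\xi_{n-1}\le e_n$. By \eqref{eq:iso},
\[
\|(1-\omega^{-2})e+h\|=\|(1-\omega^{-2})e-z+\nu Sz\|\le(\omega^{-1}+\nu)\|z\|\le\|z\|.
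\]
Consequently,
\[
\omega\sum_n\gamma_{n-1}^-h_n^+\le\sum_ne_n^+h_n^+\le\frac{\|z\|^2}{4(1-\omega^{-2})}\le\frac13\|z\|^2 .
\]

For the second sum, write
\[
(1-\nu^2)S\gamma-h=S\bigl[(1-\nu^2)\gamma-z\bigr]+z+(1-\nu)Sz .
\]
By \eqref{eq:iso}, this has norm at most $2\|z\|$. Hence $(1-\nu^2)\sum_n\gamma_{n+1}^+h_n^-\le\|z\|^2$. Finally, $\omega(1-\nu^2)>2-1/\omega\ge3/2$, so $\vartheta<1$.
\end{IEEEproof}

\begin{theorem}\label{thm:contain}
Suppose that $q\ge4$ and
\[
\beta(s)<\frac{k}{\Lambda+2/\sqrt q}.
\]
There are positive constants $\epsilon_0,\sigma_0,K$, depending only on $m,\ell,\mathbf A,s$, with the following property. If $\epsilon\le\epsilon_0$ and $|\delta|\sigma\le\sigma_0$, then for every cooperative seed of any radius $r$ on $T_{m,\ell}$, every user $i$ at distance $r+n$ from the root ($n\ge0$) satisfies
\[
0\le x_i(t)-s\le K\sigma q^{-n/2}\qquad\text{for all }t.
\]
In particular, there is no restriction on $\sigma$ when the game is additive.
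\end{theorem}

\begin{IEEEproof}
Work on the branch at a vertex at distance $r$ from the root. About the motion of this vertex we use only that its strategy stays in $\mathcal I$. The letter $K$ denotes constants that depend only on $m,\ell,\mathbf A,s$ and may change from line to line.

\emph{The energy.} Define $\nu\in(0,1)$ by
\begin{equation}\label{eq:nu}
\ell-2+\omega(\nu+\nu^{-1})=k/\beta(s).
\end{equation}
The hypothesis gives $(1-\nu)^2>2\nu/\omega^2$. This forces $\nu<1-1/\omega$, since otherwise $\nu\ge1/2$ and $(1-\nu)^2\le\omega^{-2}\le2\nu/\omega^2$.

Let $\xi_n=\omega^n(x_n-s)$ and $\phi_n=\omega^nf_n$ for $n\ge0$, and let both vanish for $n<0$. Then $\xi\ge0$, and one iteration replaces $\xi$ by $\xi+\epsilon\phi$. Define $\gamma,z,h$ by \eqref{eq:defs}. Thus $\gamma_n=\omega^ng_n$ for $n\ge0$, and $z=Q\xi$, where $Q=(I-\nu S^{-1})(I-S/\omega)$. Both factors of $Q$ have bounded inverses, so $\|\xi\|,\|\gamma\|,\|h\|\le K\|z\|$. Our energy is
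\[
\mathcal E=\|z\|^2=-\langle\gamma,h\rangle .
\]
Taking adjoints, we obtain
\begin{equation}\label{eq:step}
\mathcal E(t+1)=\mathcal E+2\epsilon\sum_n\phi_n\bigl(\omega^{-1}h_{n-1}-h_n\bigr)+\epsilon^2\|Q\phi\|^2 .
\end{equation}

\emph{The rule in these variables.} Put $\tilde h_n=\nu\omega^{n-1}H_n/B(s)$ for $n\ge1$, and $\tilde h_n=h_n$ for $n\le0$. If the coefficients in \eqref{eq:H} were $B(s)$ and $C(s)$, then \eqref{eq:nu} would give
\[
\tilde h_n=\nu(\gamma_{n-1}+\gamma_{n+1})-(1+\nu^2)\gamma_n=h_n .
\]
The actual coefficients differ from these by at most $|\delta|\sigma$. Hence
\begin{equation}\label{eq:herr}
\|\tilde h-h\|\le K|\delta|\sigma\|z\| .
\end{equation}
For all $n\in\mathbb Z$, define
\[
\tilde\phi_n=\frac{\tilde h_{n-1}^+\gamma_{n-1}-\tilde h_n^-\gamma_n}{\omega^{-1}\tilde h_{n-1}^++\tilde h_n^-},
\]
so that $|\tilde\phi_n|\le\omega|\gamma_{n-1}|+|\gamma_n|$. By \eqref{eq:f}, $\phi_n=\tilde\phi_n$ for $n\ge2$. Both vanish for $n\le-2$, and both are at most $K\sigma$ in absolute value for $|n|\le1$. Therefore
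\begin{equation}\label{eq:perr}
\|\phi-\tilde\phi\|\le K\sigma,\qquad\|\tilde\phi\|\le K\|z\| .
\end{equation}

\emph{Dissipation.} For every $n$,
\begin{equation}\label{eq:point}
\tilde\phi_n\bigl(\omega^{-1}\tilde h_{n-1}-\tilde h_n\bigr)\le
\tilde h_{n-1}^+\gamma_{n-1}-\tilde h_n^-\gamma_n
+\omega\gamma_{n-1}^-\tilde h_n^++\omega^{-1}\gamma_n^+\tilde h_{n-1}^- .
\end{equation}
There are four cases to check.
\begin{enumerate}
\item If $\tilde h_{n-1}>0>\tilde h_n$, both sides equal the numerator of $\tilde\phi_n$.
\item If $\tilde h_{n-1}\le0\le\tilde h_n$, the left side is zero and the right side is nonnegative.
\item If $\tilde h_{n-1}>0$ and $\tilde h_n\ge0$, then $\tilde\phi_n=\omega\gamma_{n-1}$, and we use $-\gamma_{n-1}\le\gamma_{n-1}^-$.
\item If $\tilde h_{n-1}\le0$ and $\tilde h_n<0$, then $\tilde\phi_n=-\gamma_n$, and we use $\gamma_n\le\gamma_n^+$.
\end{enumerate}
Sum \eqref{eq:point} over $n$. The first two terms on the right contribute $\langle\gamma,\tilde h\rangle$. Remove the tildes on both sides using \eqref{eq:herr}, \eqref{eq:perr} and the Cauchy--Schwarz inequality, and then apply Lemma~\ref{lem:key}. The result is
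\[
\sum_n\phi_n\bigl(\omega^{-1}h_{n-1}-h_n\bigr)\le-(1-\vartheta)\mathcal E+K\sigma\sqrt{\mathcal E}+K|\delta|\sigma\mathcal E .
\]
The middle term is at most $\frac14(1-\vartheta)\mathcal E+K\sigma^2$. Also, $\|Q\phi\|^2\le K(\mathcal E+\sigma^2)$ by \eqref{eq:perr}. For sufficiently small $\epsilon_0$ and $\sigma_0$, Equation \eqref{eq:step} therefore gives
\[
\mathcal E(t+1)\le\bigl(1-\epsilon(1-\vartheta)\bigr)\mathcal E(t)+K\epsilon\sigma^2 .
\]
Initially $\xi$ vanishes except at $n=0$, so $\mathcal E(0)\le K\sigma^2$. It follows that $\mathcal E(t)\le K\sigma^2$ for all $t$. Hence $\omega^n(x_n-s)\le\|\xi\|\le K\sigma$.
\end{IEEEproof}

\begin{remark}
Since $\Lambda\ge2\sqrt q$, the thresholds in Theorems~\ref{thm:spread} and~\ref{thm:contain} differ by a factor of at most $1+1/q$. For fixed $m$, both tend to $m$ as $\ell\to\infty$, although the degree tends to infinity. For $\ell=2$ and $k\ge5$, they are $k/(2\sqrt{k-1})$ and $(k-1)/(2\sqrt{k-1})$.
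\end{remark}

\section{The Spread of Deviance from a Finite Seed}

A deviant user profits from cooperative neighbors, and she loses that advantage as they imitate her. In an isolated thread this does not stop her, because everyone suffers the same loss. In a thread tree, those who imitate her also earn payoffs in other threads, and they may overtake her before they have adopted her strategy.

\subsection{Containment}

\begin{theorem}\label{thm:devcontain}
Let $s'<s$ and $\beta_0=\min_{\mathcal I}\beta$. Consider a deviant seed of radius $r$ on $T_{m,\ell}$, and suppose that either
\begin{enumerate}
\item[(a)] $\beta_0\,(k-1-2\sqrt q)>k$, or
\item[(b)] $\beta_0\,(k-1)>k$ and the seed is uniform (for example, a single deviant user).
\end{enumerate}
There are $\epsilon_0>0$ and $\lambda\in(0,1)$, depending only on $m,\ell,\beta_0$ and the case, such that for $\epsilon\le\epsilon_0$ every user $i$ at distance $r+n$ from the root ($n\ge0$) satisfies
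\[
0\le s-x_i(t)\le\sigma\lambda^{n-1}\qquad\text{for all }t.
\]
\end{theorem}

\begin{IEEEproof}
Work on the branch at a vertex at distance $r$, assume $\epsilon\le1/2$, and put $y_n=s-x_n\in[0,\sigma]$. Call a level $n\ge2$ \emph{exposed} if it imitates a more deviant parent, that is, if $H_{n-1}>0$ and $y_{n-1}>y_n$. Let $R_0=k/\beta_0-(\ell-2)$. By \eqref{eq:H} and \eqref{eq:range}, an exposed level satisfies
\begin{equation}\label{eq:exposed}
(y_{n-2}-y_{n-1})+q(y_n-y_{n+1})<R\,(y_{n-1}-y_n)\qquad\text{for every }R\ge R_0 .
\end{equation}

In case (a) we have $\omega>1$, since $q=1$ would give $k=2$. Also $R_0<q-2\omega=(\omega-1)^2-1$. Choose $\alpha\in(0,\omega-1)$ with $R=\alpha^2-1\ge R_0$, and use $y_{n-2}\ge0$ in \eqref{eq:exposed}. In case (b) we have $R_0<q$. Choose $\alpha\in(0,\omega)$ with $R=\alpha^2\ge R_0$, and use $y_{n-2}\ge y_{n-1}$. In both cases $R+q>2\alpha\omega$, and every exposed level satisfies
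\begin{equation}\label{eq:exposed2}
(R+q)y_n<\alpha^2y_{n-1}+\omega^2y_{n+1}.
\end{equation}

Put $\lambda=\alpha/\omega$, $\theta=2\alpha\omega/(R+q)<1$ and $\epsilon_0=\min\{1/2,\lambda(1-\theta)\}$. We show by induction on $t$ that $y_n\le M_n:=\sigma\lambda^{n-1}$ for all $n$. This holds initially, and it always holds for $n\le1$. Let $n\ge2$.

If level $n$ is not exposed, every neighbor it imitates has $y\le M_n$, so the bound is preserved. If it is exposed, then \eqref{eq:exposed2} gives $y_n<\theta M_n$. All its neighbors have $y\le M_n/\lambda$, so its next value is at most $(\theta+\epsilon/\lambda)M_n\le M_n$.
\end{IEEEproof}

\subsection{Conversion of the Whole Network}

Some lower bound on $\beta$ is needed in Theorem~\ref{thm:devcontain}. The ratio can be arbitrarily small in a non-additive prisoner's dilemma. This happens near $0$ when $b$ is very negative, and near $1$ when $c$ is very large.

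\begin{theorem}\label{thm:devspread}
Let $s'<s$ and $\epsilon\le1/12$, and suppose that $\beta\le1/(16\sqrt q)$ on $\mathcal I$. Starting from the uniform deviant seed of radius $r$ on $T_{m,\ell}$, all strategies converge to a common limit $s_\infty$, where
\[
0\le s_\infty-s'\le(128+16\sqrt q)\,2^{-r}\sigma .
\]
\end{theorem}

\begin{IEEEproof}
Put $\beta_1=1/(16\omega)$ and $\alpha=1/(128+16\omega)$. Multiplying $\mathbf A$ by a positive constant does not change \eqref{eq:rule}, so assume that $\min_{\mathcal I}C=1$. Then $B\le\beta_1$ and $1\le C\le1+\beta_1$ on $\mathcal I$.

Work on the branch at the root. The profile is nondecreasing in $n$, so $x_0$ is nondecreasing in time. Let $y_n=x_n-x_0\ge0$. We claim that
\begin{equation}\label{eq:barrier}
y_n(t)\le2^nM(t)\quad\text{for all }n,\qquad\text{where }M(t)=2^{-r-1}\sigma(1-\epsilon\alpha)^t .
\end{equation}
This holds at $t=0$. Assume it at time $t$, fix $n\ge1$, and let $U=2^nM(t)$. Note that $y_n(t+1)\le y_n+\epsilon f_n$.

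If $y_n\le3U/4$, then $f_n\le2U$ gives $y_n(t+1)\le(3/4+2\epsilon)U\le(1-\epsilon\alpha)U$.

Suppose that $y_n>3U/4$. Then $p=y_n-y_{n-1}$ lies in $(U/4,U]$, and $p'=y_{n+1}-y_n\ge0$. The neighbors of levels $n-1$, $n$ and $n+1$ have $y$ in $[0,U]$, $[0,2U]$ and $[0,4U]$, respectively. By \eqref{eq:diff}, the weights $w=H_{n-1}/k$ and $w'=qH_n^-/k$ satisfy
\[
U/8\le p-2\beta_1U\le w\le2U,\qquad w'\le q(4\beta_1U-p')^+ .
\]
Hence $wp\ge U^2/32$, $w'p'\le4q\beta_1^2U^2=U^2/64$, and $w'\le\omega U/4$. Equation \eqref{eq:f} gives
\[
f_n=\frac{w'p'-wp}{w+w'}\le-\frac{U}{64(2+\omega/4)}=-\alpha U .
\]
This completes the induction.

By \eqref{eq:barrier}, $x_n-x_0\to0$ for every $n$. The root moves by at most $\epsilon y_1\le2\epsilon M(t)$ at iteration $t$. Its total displacement is therefore at most $2M(0)/\alpha=2^{-r}\sigma/\alpha$.
\end{IEEEproof}

\section{Thresholds for the BodyBuilding.com Payoff Matrix}

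The matrix fitted to forum data in \cite{RGMS} has $(a,b,c,d)=(0.1985,-0.6989,0.4927,0.0001)$. For this matrix,
\[
\beta(s)=\frac{0.4926+0.4048s}{0.6990-0.4048s},
\]
which increases from about $0.70$ to about $3.05$. The reported network has mean degree about $48.7$. It is neither regular nor a thread tree, so the following comparison of two thread trees with $k=48$ is an illustration only.

First take $m=2$ and $\ell=25$. The thresholds in Theorems~\ref{thm:spread} and~\ref{thm:contain} are about $1.464$ and $1.446$, and that in Theorem~\ref{thm:devcontain}(a) is about $1.290$. We conclude the following.
\begin{enumerate}
\item For every norm $0.54\le s<1$, some finite group converts the network to full cooperation.
\item For every norm $s\le0.52$, cooperative seeds are contained when $\epsilon$ and $\sigma$ are small.
\item For small $\epsilon$, every deviant seed with $s'\ge0.45$ is contained, however many users it includes.
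\end{enumerate}

Now take $m=48$ and $\ell=2$, so that all interactions occur in pairs. The threshold in Theorem~\ref{thm:contain} is $\sqrt{47}/2>3.4$. For every norm $s<1$, cooperative seeds are then contained when $\epsilon$ and $\sigma$ are small. The payoffs and the degree are the same in both networks, and only the grouping of contacts into threads differs.

\section{Conclusion}

The victory of the most deviant user in a single thread does not carry over to trees of threads. For any fixed additive prisoner's dilemma, sufficiently large degree and slow imitation, deviance stays near its source. If the benefit-to-cost ratio also exceeds $k/\Lambda$, a finite group can convert the same network from pure defection to full cooperation.

Several questions remain. For fronts that allow backsliding, we have not decided the narrow window between $k/(\Lambda+2/\sqrt q)$ and $k/\Lambda$, or the case $q\le3$ below $k/\Lambda$. For deviance, a much wider gap separates Theorems~\ref{thm:devcontain} and~\ref{thm:devspread}. Our theorems also rely on an exactly uniform norm and on seeds that deviate in only one direction. Noisy norms, competing seeds and threads of unequal size are natural subjects for further work.

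\end{document}
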